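# Viscosity approximation of solutions for subanalytic proximal split feasibility problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the viscosity split proximal algorithm for finding a minimizer of $f$ whose image under a linear operator $A$ minimizes $g$. Its step sizes require no knowledge of $\|A\|$. The spaces are finite-dimensional, and $f,g$ are lower semicontinuous and globally subanalytic. No convexity, prox-regularity, surjectivity or constraint qualification is assumed. The viscosity term is a fixed anchor or, more generally, a subgradient step for a locally Lipschitz, globally subanalytic function.

We determine the nonincreasing viscosity parameters $\alpha_n\to0$ for which, in all such problems, every bounded run with a solution among its cluster points converges. They are exactly those with $\sum\alpha_n^p<\infty$ for every $p>1$. Thus $1/n$ always works, while $n^{-\beta}$ fails on some problem for each $\beta\in(0,1)$. Near each solution outside a nowhere dense subset of the solution set $\Gamma$, the classical conditions $\alpha_n\to0$, $\sum\alpha_n=\infty$ suffice: for every contraction $r$ that nearly fixes that solution, runs started nearby converge to the local fixed point of $P_\Gamma\circ r$.

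**MSC:** 49J53; 65K10; 90C26; 32B20

**Keywords:** proximal split feasibility problems; viscosity approximation; self-adaptive step sizes; subanalytic functions; Lyapunov functions

## 1 Introduction

Let $A:H_1\to H_2$ be a bounded linear operator between real Hilbert spaces, and let $f,g$ be proper lower semicontinuous functions on $H_1,H_2$. The *proximal split feasibility problem* is to find a point of

$$\Gamma:=\{x\in\operatorname{argmin}f:\ Ax\in\operatorname{argmin}g\}.\tag{1.1}$$

For indicator functions of closed convex sets, this is the problem of Censor and Elfving [1].

Following López *et al.* [2], Moudafi and Thakur [3] gave a weakly convergent method for convex $f,g$ that does not use $\|A\|$. Shehu, Cai and Iyiola [4] added a viscosity term in the manner of Halpern [5] and Moudafi [6]:

$$x_{n+1}=\alpha_nr(x_n)+(1-\alpha_n)\operatorname{prox}_{\lambda\mu_nf}(x_n-\mu_nw_n),\qquad w_n=A^*(I-\operatorname{prox}_{\lambda g})Ax_n.\tag{1.2}$$

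Here $r$ is a contraction. With $h_n=\frac12\|(I-\operatorname{prox}_{\lambda g})Ax_n\|^2$ and an analogous residual $l_n\ge0$ for $f$, the step size is

$$\mu_n=\rho_n\frac{h_n+l_n}{\|w_n\|^2+2l_n},\qquad \epsilon_0\le\rho_n\le\frac{4h_n}{h_n+l_n}-\epsilon_0.\tag{1.3}$$

Theorem 3.1 of [4] states that, for convex $f,g$ and

$$\alpha_n\to0,\qquad\sum\alpha_n=\infty,\tag{1.4}$$

the iterates converge strongly to the fixed point of $P_\Gamma\circ r$. For a constant anchor $r\equiv u$, this is the solution nearest to $u$.

Theorem 4.4 of [4] asserts a local version for prox-regular $g$. There $A$ is surjective, minimizers of $g$ are replaced by critical points, and $\lambda$ is replaced by a summable sequence $\lambda_n$. That formulation cannot be kept.

**Example 1.1** On $\mathbb R$, take $f=0$, $g(x)=x^2/2$, $A=I$ and $\rho_n=2$, so that $\mu_n=1$. Let $r\equiv u=x_1>0$. With parameters $\lambda_n$, the iteration is
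$$x_{n+1}=\alpha_nu+(1-\alpha_n)\frac{x_n}{1+\lambda_n}.$$
Hence $0\le u-x_{n+1}\le(1-\alpha_n)(u-x_n)+\lambda_nu$. Under (1.4) and $\sum\lambda_n<\infty$, Xu's lemma [7] gives $x_n\to u$, although $\Gamma=\{0\}$.

If instead $g(x)=-x^2/2$ and $\lambda\in(0,1)$ is fixed, the iterates tend to infinity, however close $u$ is to the critical point.

We therefore keep $\lambda$ fixed and work with minimizers. The underlying question remains.

**Question** Without convexity, for which parameters $\alpha_n$ does (1.2) converge, and which solution does it select?

We address this question for globally subanalytic $f,g$ on Euclidean spaces. This class contains all semialgebraic data. We make no claim in infinite dimensions. Our results are as follows.

1. Let $r$ be a constant anchor, or let $r=I-\partial\psi$ with $\psi$ locally Lipschitz and globally subanalytic. Suppose $\alpha_n=O(n^{-\beta})$ for every $\beta<1$. Then every bounded run with a cluster point in $\Gamma$ converges (Theorem 4.5). The hypothesis on the run holds under natural local initializations (Lemma 4.4).
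2. Among nonincreasing sequences tending to zero, this condition is necessary for the class as a whole. If it fails, the iterates for some pair of nonconvex compact semialgebraic sets, with a constant anchor, accumulate on a whole circle of solutions (Theorem 5.1).
3. Near each point of a relatively open dense subset of $\Gamma$, condition (1.4) suffices for every contraction that nearly fixes that point. The limit is then the local fixed point of $P_\Gamma\circ r$ (Theorem 4.7).

Examples 5.2 and 5.3 show that the first result fails for general contractions, and that the exceptional set in the third cannot be removed.

Earlier nonconvex results mostly rest on descent and the Kurdyka–Łojasiewicz inequality. See Attouch *et al.* [8], Gibali, Sabach and Voldman [9] for split feasibility, and [10, 11] for alternating projections. Those arguments do not apply directly here, because the steps (1.3) need not decrease the residual and the viscosity term is not summable.

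The closest result is due to Lai and Song [12]; see also [13]. For locally Lipschitz functions definable in a polynomially bounded o-minimal structure, they prove that bounded subgradient sequences converge when the steps decrease and are of order $1/n$. For subanalytic functions, this convergence is the case $f=g=0$ of Theorem 4.5. With constraints present, our scheme is a nonconvex relative of Yamada's hybrid steepest descent method [14].

The convex proof uses $\|x-z\|^2$ for $z\in\Gamma$. We replace it by a function of size $\|x-z\|^2\log(1/\|x-z\|)$, adapted to $f$, $g$ and the level set of $\psi$ through $z$. Its construction borrows from Parusiński [15] the idea of lifting vector fields by the preparation theorem. The radius on which it works depends subanalytically on $z$. This lets us show that $\psi(x_n)$ lies at most $O(n^{-\gamma})$ below its upper limit, for some $\gamma>0$, and convergence follows from that estimate.

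## 2 Preliminaries

From now on, *subanalytic* means globally subanalytic. We write $\mathbb B(x,t)$ for a closed ball, $d_X$ for the distance to $X$, and $\partial$ for the Clarke subdifferential. The fibre of $X\subset\mathbb R^d\times\mathbb R^k$ over $z\in\mathbb R^d$ is $X_z$.

We use the following standard facts [16].

- Sets and functions defined from subanalytic ones by first-order formulas are subanalytic.
- Subanalytic sets have finite decompositions into analytic cells, on which finitely many given subanalytic functions are analytic. For such a cell $S$, we have $(0,\xi)\in T_{(z,x)}S$ if and only if $\xi\in T_xS_z$.
- A nonempty subanalytic set satisfies $\dim(\overline X\setminus X)<\dim X$.
- A positive subanalytic function of $\eta>0$ exceeds some power $\eta^q$ for all small $\eta$.

**Lemma 2.1** (Preparation theorem [15, 17]; see also [18]) *Given finitely many subanalytic sets and functions on $\mathbb R^m\times\mathbb R$, there is a finite partition into analytic cells, compatible with the sets, with the following properties. Each cell is an analytic graph or an open band over a cell $D\subset\mathbb R^m$. For each band there is a function $\theta$ on $D$, whose graph misses the band, such that each given function equals*
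$$m_0\,U(m_1,\dots,m_s),\qquad m_i(x,t)=a_i(x)|t-\theta(x)|^{q_i},$$
*on the band. Here $\theta,a_i$ are analytic and subanalytic, $q_i\in\mathbb Q$, the map $(m_1,\dots,m_s)$ is bounded, and $U$ is analytic and positive near the closure of its range.*

**Lemma 2.2** (Projection formula [19]) *Let $\psi:\mathbb R^d\to\mathbb R$ be locally Lipschitz and subanalytic. There is a finite partition into subanalytic $C^1$ manifolds $S$ such that $\psi|_S$ is $C^1$ and $\langle v,\xi\rangle=d(\psi|_S)(x)\xi$ whenever $x\in S$, $v\in\partial\psi(x)$ and $\xi\in T_xS$.*

**Lemma 2.3** *Let $X\subset\mathbb R^d$ be nonempty and closed. The following hold with $K$ depending only on $d$.*

(i) (Whitney extension; see [20]) *Suppose $b:X\to\mathbb R^d$ is $C$-Lipschitz and $|\langle b(y),y'-y\rangle|\le C\|y'-y\|^2$ on $X$. Then some $W\in C^1(\mathbb R^d)$ has a $KC$-Lipschitz gradient and satisfies $W=0$, $\nabla W=b$ on $X$.*

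(ii) (Regularized distance [21, Chapter VI]) *There is a smooth function $\delta$ off $X$ with $d_X/K\le\delta\le Kd_X$, $\|\nabla\delta\|\le K$ and $\|\nabla^2\delta\|\le K/d_X$.*

The next two lemmas are standard in the theory of Lipschitz stratifications. We prove them because we need uniformity in a parameter.

**Lemma 2.4** *Let $\Omega\subset\mathbb R^d\times\mathbb R^k$, $k\ge1$, be subanalytic with open fibres. Given finitely many subanalytic functions $a$ on $\Omega$, there are a constant $K$ and a subanalytic set $N$ with closed fibres such that $\partial\Omega_z\subset N_z$, $\dim N_z<k$, and each $a(z,\cdot)$ is analytic on $\Omega_z\setminus N_z$ with*
$$\|\nabla_ua(z,u)\|\le K|a(z,u)|/d_{N_z}(u).$$

*Proof* Extend the functions by zero and apply Lemma 2.1 in each variable $u_i$, compatibly with $\Omega$. Put into $N_z$ the topological boundaries of the fibres of all cells, and the closures of the fibres of the graphs of all the functions $\theta$. Off $N_z$, differentiation gives $|\partial a/\partial u_i|\le K|a|/|u_i-\theta|$, and $|u_i-\theta|\ge d_{N_z}(u)$. □

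Call a subanalytic set $M\subset\mathbb R^d\times\mathbb R^d$ a *$k$-sheet* if, after a permutation of the last $d$ coordinates, each $M_z$ is the graph of an analytic map $\phi_z$ on an open, possibly empty set $\Omega_z\subset\mathbb R^k$, with all first partial derivatives bounded by $1$.

**Lemma 2.5** *Let $X\subset\mathbb R^d\times\mathbb R^d$ be subanalytic, with fibres of dimension at most $k$. Then $X$ contains finitely many disjoint $k$-sheets whose complement in $X$ has fibres of dimension less than $k$.*

*Proof* Decompose $X$ into analytic cells. Split each cell with $k$-dimensional fibres according to which Plücker coordinate of the tangent space of the fibre is largest in modulus. Decompose each part again, placing the corresponding $k$ coordinates immediately after $z$. The resulting cells with $k$-dimensional fibres are fibrewise graphs over these coordinates. Cramer's rule bounds their derivatives. □

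## 3 Lyapunov functions for subanalytic problems

For scalars and vectors, put
$$L(v)=v\log(1/\|v\|),\qquad L(0)=0.$$
The derivative of any monomial $a$ along the vector field $(L(x_1),\dots,L(x_d))$ is $L(a)$, whatever its exponents. This field is also the gradient of a function that is convex near $0$. We construct a substitute for it for arbitrary subanalytic functions.

**Definition 3.1** A *system* on $\mathbb R^m$ consists of a finite partition into subanalytic $C^1$ manifolds, called pieces, and finitely many subanalytic functions that are $C^1$ on each piece. A vector $\xi$ is *$C$-Euler at $x$* if it is tangent at $x$ to the piece containing $x$ and
$$|\xi a-L(a(x))|\le C|a(x)|$$
for each function $a$ of the system. Here $\xi a$ is the derivative along that piece.

A *refinement* has a finer partition and a larger family of functions. Its $C$-Euler vectors are $C$-Euler for the original system. For a system $\mathcal E$ on $\mathbb R^d\times\mathbb R^d$, let $\mathcal E_z^C(x)$ be the closed set of all $\xi$ such that $(0,\xi)$ is $C$-Euler at $(z,x)$.

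**Lemma 3.2** *Every system $\mathcal E$ on $\mathbb R^d\times\mathbb R^d$ has a refinement $\mathcal E^+$ and a constant $K$ such that, for all $C\ge1$, all $z,x,y$ and all $\xi\in(\mathcal E^+)_z^C(x)$,*
$$\operatorname{dist}\bigl(\xi+L(y-x),\,\mathcal E_z^{KC}(y)\bigr)\le KC\|y-x\|.$$

*Proof* We first show that every system on $\mathbb R^{m+1}$ admits a system on $\mathbb R^m$ whose $C$-Euler vectors at $x$ lift to $KC$-Euler vectors at every point $(x,t)$.

Apply Lemma 2.1 to the given pieces and functions. Choose a system on $\mathbb R^m$ compatible with all the bases $D$. Include among its functions all coefficients $a_i$ and, for every graph cell $t=\phi(x)$, all functions $a(x,\phi(x))$, extended by zero.

On a graph cell, lift $\xi$ to $(\xi,\xi\phi)$. On a band, lift it to $(\xi,\xi\theta+L(t-\theta))$. Along the latter vector,
$$|\dot m_i-L(m_i)|\le C|m_i|.$$
For $i\ge1$ the functions $m_i$ are bounded, so $|\dot U|\le KC$. Since $\log U$ is bounded, $a=m_0U$ satisfies $|\dot a-L(a)|\le KC|a|$. This proves the lifting assertion.

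Apply it $d$ times to the system in the variables $(z,x,y)$ that consists of $\mathcal E$ in the variables $(z,y)$ together with the functions $y_i-x_i$. Let $\mathcal E^+$ refine both $\mathcal E$ and the resulting system. Then $(0,\xi)$ lifts to $(0,\xi,\zeta)$, where $\zeta\in\mathcal E_z^{KC}(y)$ and
$$|\zeta_i-\xi_i-L(y_i-x_i)|\le KC|y_i-x_i|.$$
Finally, $|L(v_i)-L(v)_i|=|v_i|\log(\|v\|/|v_i|)\le\|v\|$. □

**Proposition 3.3** *For every system $\mathcal E$ on $\mathbb R^d\times\mathbb R^d$, there are a subanalytic function $\Theta:\mathbb R^d\to[e,\infty)$ and functions $V_z\in C^1(\mathbb R^d)$, $z\in\mathbb R^d$, with $V_z(z)=0$ and the following properties. Put $C_z=\log\Theta(z)$ and $\xi_z=\nabla V_z$. For all $x$ and all $y\ne x$,*

(a) $\xi_z(x)\in\mathcal E_z^{C_z}(x)$;

(b) $\|\xi_z(x)-L(x-z)\|\le C_z\|x-z\|$;

(c) $\displaystyle \log\frac1{\|x-z\|+\|y-z\|}-C_z\le\frac{\langle\xi_z(x)-\xi_z(y),x-y\rangle}{\|x-y\|^2}\le\log\frac1{\|x-y\|}+C_z.$

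*Proof* Let $X\subset\mathbb R^d\times\mathbb R^d$ be subanalytic with closed fibres, and put $\rho=d_{X_z\cup\{z\}}$. For every such $X$ and every $\mathcal E$, we prove the statement with (a) replaced by the following two properties:

(a′) $\operatorname{dist}(\xi_z(x),\mathcal E_z^{C_z}(x))\le C_z\rho(x)$;

(d) if $\rho(x)>0$, there is a symmetric linear map $H_x$ such that $\xi_z-H_x$ is $C_z$-Lipschitz on $\mathbb B(x,\rho(x)/2)$.

The choice $X=\mathbb R^d\times\mathbb R^d$ then gives the proposition. We use induction first on $k=\max_z\dim X_z$, and then on the least number of sheets in Lemma 2.5. Constants $K$ and $c>0$ never depend on $z$.

*Step 1: the case $X=\emptyset$.* Take
$$V_z(x)=\tfrac12\|x-z\|^2\bigl(\log(1/\|x-z\|)+\tfrac12\bigr),$$
so that $\xi_z(x)=L(x-z)$. Its Hessian differs from $\log(1/\|x-z\|)I$ by a matrix of norm $1$. This gives (d), and integration along segments gives (c).

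Let $\Theta'(z)$ be the maximum of $e$ and the numbers $|a(z,z)|^{\pm1}$, over the functions $a$ of $\mathcal E^+$ with $a(z,z)\ne0$. Then $0\in(\mathcal E^+)_z^{\log\Theta'(z)}(z)$. Lemma 3.2 gives (a′), with $\Theta$ a large integer power of $\Theta'$.

*Step 2: removing a sheet.* Let $M$ be one of the sheets in a minimal family for $X$. Let $P_y$ be the orthogonal projection onto $T_yM_z$, and put $P_y^\perp=I-P_y$.

Choose a refinement $\mathcal G$ of $\mathcal E^+$ whose pieces are analytic cells and in which $M$ is a union of pieces. Include among its functions the entries of $P$, extended by zero, and the characteristic functions of its pieces. Apply Lemma 2.4 to the first partial derivatives of $\phi_z$ and to $a(z,u,\phi_z(u))$ for all functions $a$ of $\mathcal G$. If $k=0$, take $N=\emptyset$. Define
$$Y_z=\overline{X_z\setminus M_z}\ \cup\ (\overline{M_z}\setminus M_z)\ \cup\ \{(u,\phi_z(u)):u\in N_z\cap\Omega_z\}.$$
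These sets are closed, and $X_z=Y_z\cup M_z$. The set $Y$ has fewer sheets or smaller fibre dimension. The induction hypothesis for $(Y,\mathcal G^+)$ therefore provides $\Theta'$, $V'$ and $\xi'=\nabla V'$.

Fix $z$ and suppress it, writing $X,Y,M$ for $X_z\cup\{z\}$, $Y_z\cup\{z\}$, $M_z$. In this proof, $O(t)$ denotes a quantity bounded by $Kt\log\Theta'(z)$. It suffices to prove all properties with constants $O(1)$, since we may then take for $\Theta$ an integer power of $\Theta'$.

Let $y=(u,\phi(u))\in M\setminus Y$. Lifting to $M$ a shortest segment from $u$ to $N$ shows that $d_Y(y)\le Kd_N(u)$. Thus, within distance $c\,d_Y(y)$ of $y$, the set $X$ is a single graph with $\|D^2\phi\|\le K/d_Y(y)$. For $k=0$ it is a single point.

The characteristic functions of the pieces are locally constant on $M\setminus Y$. Hence the vectors $w$ for which $(0,w)$ is tangent to the piece through $(z,y)$ form exactly $T_yM$. Lemma 2.4 now gives

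$$\mathcal G^{C}(y)\subset T_yM,\qquad \mathcal G^{C}(y)+\{w\in T_yM:\|w\|\le Cd_Y(y)\}\subset\mathcal G^{KC}(y).\tag{3.1}$$

If $k=d$, keep $V=V'$. Property (a′) follows from (3.1) on the open set $M\setminus Y$, and $\rho=d_Y$ elsewhere. The other properties are inherited. From now on let $k<d$.

*Step 3: making the gradient tangent to $M$.* Let $y\in M\setminus Y$, $t=d_Y(y)$ and $\|x-y\|\le t/4$. By (a′) for $\xi'$ and Lemma 3.2, the vector $\xi'(x)+L(y-x)$ lies within $O(t)$ of $T_yM$. Taking $x=y$ gives
$$b(y):=P_y^\perp\xi'(y)=O(t).$$
Now let $x$ range over the sphere $\|x-y\|=t/4$, and use the matrix $H_y$ given by (d) for $\xi'$. We obtain

$$P_y^\perp\bigl(H_y-\log(1/t)I\bigr)=O(1).\tag{3.2}$$

We claim that $b$ has pointwise Lipschitz constant $O(1)$ on $M\setminus Y$. Write
$$b(y')-b(y)=P_{y'}^\perp(\xi'(y')-\xi'(y))-(P_{y'}-P_y)\xi'(y).$$
Divide by $\|y'-y\|$ and let $y'\to y$ along a unit tangent direction $w$. The first term is $O(1)$ by (d) and (3.2).

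For the second term, write $\xi'(y)=\zeta+O(t)$ with $\zeta\in\mathcal G^{O(1)}(y)$. We have $\|D_wP\|\le K/t$. Symmetry of the second fundamental form gives $(D_wP)\zeta=(D_\zeta P)w$. This is $O(1)$, because the entries of $P$ are bounded functions of $\mathcal G$ and $\zeta$ is an Euler vector. The claim follows.

Set $b=0$ on $Y$. For $y,y'\in X$ we then have
$$b(y)-b(y')=O(\|y-y'\|),\qquad\langle b(y),y'-y\rangle=O(\|y-y'\|^2).$$
If $\|y-y'\|\ge c\,d_Y(y)$, both estimates follow from $b=O(d_Y)$. Otherwise, use the claim along the local graph, together with $\|P_y^\perp(y'-y)\|\le K\|y'-y\|^2/d_Y(y)$.

Lemma 2.3(i) yields a function $W_1$ with $O(1)$-Lipschitz gradient such that $W_1=0$ and $\nabla W_1=-b$ on $X$.

*Step 4: correcting the normal Hessian.* The local graph description provides $c_0\in(0,1)$ with the following properties on $\{\rho<c_0d_Y\}$. The nearest point $\pi(x)\in X$ is unique, lies in $M\setminus Y$ and depends smoothly on $x$. With $\nu(x)=x-\pi(x)$,
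$$\|D\nu-P^\perp_{\pi}\|\le K\rho/d_Y,\qquad\|D(P_{\pi})\|\le K/d_Y.$$

Let $\delta$ be a regularized distance to $Y$, scaled so that $\delta\le c_0d_Y/4$, and put $\delta=0$ on $Y$. Fix a smooth nonincreasing function $\omega$ with $\omega(s)=\log(1/s)$ for $s\le1/2$ and $\omega(s)=0$ for $s\ge1$. Define
$$W_2=\tfrac12\rho^2\omega(\rho/\delta),\qquad G=\omega(\rho/\delta)\,\nu,$$
both being zero on $X$ and where $\rho\ge\delta$. Then $W_2\in C^1$ and $\|G\|\le Kd_Y$.

With $s=\rho/\delta$, we have
$$\nabla W_2-G=\tfrac12s\omega'(s)\bigl(\nu-\rho^2\nabla\delta/\delta\bigr).$$
This difference is bounded by $K\rho$ and has bounded derivative off $Y$. It is therefore $K$-Lipschitz on $\mathbb R^d$.

For $\Lambda\ge\log2$, put $G^\Lambda=\min\{\omega(\rho/\delta),\Lambda\}\nu$. This map is locally Lipschitz off $Y$, and

$$\|G-G^\Lambda\|\le\delta e^{-\Lambda},\qquad\bigl\|DG^\Lambda-\min\{\omega(\rho/\delta),\Lambda\}P^\perp_\pi\bigr\|\le K\quad\text{a.e.}\tag{3.3}$$

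Off $X$, the second estimate also holds for $G$, with $\Lambda=\infty$.

*Step 5: verification.* Set $V=V'+W_1+W_2$ and $\xi=\nabla V$. The map $\xi-\xi'-G$ is $O(1)$-Lipschitz and equals $-b$ on $X$. In particular $\xi-\xi'=O(d_Y)$, which proves (b).

The same estimate proves (a′) on $Y$ and wherever $\rho\ge\delta/2$. Suppose $\rho(x)<\delta(x)/2$, and let $y=\pi(x)$. Since $x-y$ is normal to $M$, transposing (3.2) gives
$$H_y(x-y)=\log(1/d_Y(y))(x-y)+O(\rho(x)).$$
Adding $G(x)$, we obtain
$$\xi(x)=P_y\xi'(y)+L(x-y)+O(\rho(x)).$$
By (3.1), $P_y\xi'(y)\in\mathcal G^{O(1)}(y)$. Since $\mathcal G$ refines $\mathcal E^+$, Lemma 3.2 proves (a′).

For (c), put $s=\|x-y\|$. If $s\ge\delta(x)/2$, then $\|G(x)-G(y)\|\le Ks$, and both bounds are inherited from $\xi'$. Otherwise, (3.3) with $\Lambda=\log(\delta(x)/s)$ gives
$$-K\le s^{-2}\langle G(x)-G(y),x-y\rangle\le\log(\delta(x)/s)+K.$$
The lower bound in (c) follows. Properties (c) and (d) for $\xi'$, applied at distance $d_Y(x)/4$ from $x$, give $H_x\preceq(\log(1/d_Y(x))+O(1))I$. Hence $\xi'$ contributes at most $\log(1/d_Y(x))+O(1)$ to the quotient in (c). Adding the two contributions proves the upper bound.

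For (d), note that $\rho$, $d_Y$ and $\delta$ vary by bounded factors on $\mathbb B(x,\rho(x)/2)$. If $\rho(x)\ge c\,\delta(x)$, then $DG$ is bounded there. Otherwise, for $c$ small, the ball lies in $\{\rho<\delta/2\}$. On it, $\omega(\rho/\delta)$ varies by at most $K$, and $P_\pi$ varies by at most $K\rho(x)/\delta(x)$. By (3.3), $DG$ stays within $K$ of the symmetric matrix $\omega(\rho(x)/\delta(x))P^\perp_{\pi(x)}$. Together with (d) for $\xi'$, this completes the induction. □

## 4 Convergence for nonconvex minimization feasibility problems

Throughout this section, $f$ and $g$ are proper, lower semicontinuous and subanalytic on Euclidean spaces, $H_1=\mathbb R^d$, and $\Gamma\ne\emptyset$. We normalize $\min f=\min g=0$ and fix $\lambda>0$ and $\epsilon\in(0,1]$. The set $\operatorname{prox}_{tf}(y)$ of minimizers of $tf+\frac12\|\cdot-y\|^2$ is nonempty, and any of its points may be chosen. The map $r$ may be set-valued and is bounded on bounded sets.

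**Viscosity split proximal algorithm** Given $x_1$ and $\alpha_n\in[0,1]$, compute

$$\begin{cases}p_n\in\operatorname{prox}_{\lambda g}(Ax_n),\quad w_n=A^*(Ax_n-p_n),\quad y_n=x_n-\mu_nw_n,\\ \hat x_n\in\operatorname{prox}_{\lambda\mu_nf}(y_n),\\ x_{n+1}=\alpha_nr_n+(1-\alpha_n)\hat x_n,\quad r_n\in r(x_n),\end{cases}\tag{4.1}$$

with any step sizes satisfying

$$\mu_n\ge\epsilon,\qquad\mu_n\|w_n\|^2\le(2-\epsilon)\|Ax_n-p_n\|^2.\tag{4.2}$$

We call $\{x_n\}$ a *run*, and we put $v_n=x_n-r_n$.

Rule (1.3) satisfies (4.2) for a suitable $\epsilon$. Indeed, it gives $\mu_n\|w_n\|^2\le(4-\epsilon_0)h_n$ and $\mu_n\ge\epsilon_0/(2\max\{1,\|A\|^2\})$. The simpler rule $\mu_n=\|Ax_n-p_n\|^2/\|w_n\|^2$ also satisfies (4.2). When a denominator vanishes, we take $\mu_n=1$ and continue. Neither rule uses $\|A\|$.

Define
$$E(x)=\min_p\{\lambda g(p)+\tfrac12\|Ax-p\|^2\},\qquad R(x)=E(x)+\min_y\{\lambda\epsilon f(y)+\tfrac12\|x-y\|^2\}.$$
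These functions are continuous and subanalytic. The zero set of $R$ is $\Gamma$, and $R\le\frac12(1+\|A\|^2)d_\Gamma^2$. Put
$$\Delta_n=\mu_nE(x_n)+\lambda\mu_nf(\hat x_n)+\tfrac12\|\hat x_n-y_n\|^2.$$
By (4.2), $\|x_n-y_n\|^2\le4\mu_nE(x_n)$. Consequently

$$\|x_n-\hat x_n\|^2\le8\Delta_n,\qquad R(x_n)\le(5+1/\epsilon)\Delta_n.\tag{4.3}$$

Let $\psi:\mathbb R^d\to\mathbb R$ be locally Lipschitz and subanalytic. Refine the partition of Lemma 2.2 so that $\Gamma$ and $\operatorname{dom}f$ are unions of pieces, and so that $E$ and $f$ are $C^1$ on the pieces. For this purpose, set $f=0$ off its domain. Apply Proposition 3.3 to the products of these pieces and the functions
$$E(x),\qquad f(x),\qquad\psi(x)-\psi(z).$$
Integrating (b) and (c), with $t=\|x-z\|$ and $s=\|y-x\|$, gives

$$\bigl|V_z(x)-\tfrac12t^2\log(1/t)\bigr|\le C_zt^2,\tag{4.4}$$

$$V_z(y)\le V_z(x)+\langle\xi_z(x),y-x\rangle+\tfrac12s^2\bigl(\log(1/s)+C_z+\tfrac12\bigr).\tag{4.5}$$

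For a large integer $N$, define the subanalytic function $\varrho=\Theta^{-N}$ and the balls $U_z=\mathbb B(z,\varrho(z)^{1/2})$. We may assume that $\Theta(z)$ is at least the Lipschitz constant of $\psi$ on $\mathbb B(z,1)$.

**Lemma 4.1** *If $N$ is large enough, the following hold for every $z\in\Gamma$, with $\varrho=\varrho(z)$.*

(i) *On $U_z$, the function $V_z-\frac12\|\cdot\|^2$ is convex, $\|x-z\|^2\le V_z(x)\le\|x-z\|$, and $\|\xi_z\|\le1$.*

(ii) *If $\|x-z\|\le\varrho$ and $v\in\partial\psi(x)$, then $\langle\xi_z(x),v\rangle\ge-(\psi(z)-\psi(x))_+^{1/2}$.*

(iii) *If $\|x_n-z\|\le\varrho$, then $\hat x_n\in U_z$ and $V_z(\hat x_n)\le V_z(x_n)-\Delta_n$.*

(iv) *Suppose also that $\|v_n\|\le K$ and $K\alpha_n\le\varrho$, where $K\ge1$. Then $x_{n+1}\in U_z$ and*

$$V_z(x_{n+1})\le V_z(x_n)-cR(x_n)-\alpha_n\langle\xi_z(x_n),v_n\rangle+K_1\alpha_n^{3/2}.\tag{4.6}$$

*Here $c=(20+4/\epsilon)^{-1}$, and $K_1$ depends only on $K$. In particular, with $K_2=K+K_1$,*

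$$V_z(x_{n+1})\le V_z(x_n)-cR(x_n)+K_2\alpha_n.\tag{4.7}$$

*Proof* We have $\log(1/\varrho)=NC_z$ and $C_z\ge1$, so each requirement on $N$ below is independent of $z$. We drop the subscript $z$.

Part (i) follows from (4.4) and Proposition 3.3(b), (c).

For (ii), let $a=\psi(x)-\psi(z)$, so that $|a|\le\Theta^{1-N}$. By Lemma 2.2 and Proposition 3.3(a), $|\langle\xi(x),v\rangle-L(a)|\le C|a|$. The inner product is thus nonnegative if $a\ge0$. If $a<0$, it is at least $-2|a|\log(1/|a|)\ge-|a|^{1/2}$.

For (iii), first consider the forward step. If $E_n:=E(x_n)=0$, then $y_n=x_n$. Otherwise put $\ell=\log(1/E_n)$. Since $E_n\le\frac12\|A\|^2\varrho^2\le\varrho$, we have $\ell\ge NC$.

The smooth function $\lambda g(p_n)+\frac12\|A\cdot-p_n\|^2$ majorizes $E$ and touches it at $x_n$. Their derivatives along the piece through $x_n$ therefore agree, and
$$\langle\xi(x_n),w_n\rangle\ge E_n(\ell-C)\ge E_n.$$
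Hence $w_n\neq0$, and $s=\|y_n-x_n\|$ satisfies
$$s\le4E_n/\|w_n\|\le4\|\xi(x_n)\|\le\varrho^{3/4}.$$

Put $\tau=\mu_n\|w_n\|^2/E_n\in(0,4-2\epsilon]$. Then $s^2=\tau\mu_nE_n\ge\tau\epsilon E_n$. By (4.5),
$$V(y_n)-V(x_n)\le-\mu_nE_n\Bigl[\Bigl(1-\frac\tau4\Bigr)\ell-3C-1-\frac\tau4\log\frac1{\tau\epsilon}\Bigr]\le-\mu_nE_n$$
for large $N$, because $1-\tau/4\ge\epsilon/2$.

For the backward step, comparison with $z$ gives
$$\lambda\mu_nf(\hat x_n)+\tfrac12\|\hat x_n-y_n\|^2\le\tfrac12\|y_n-z\|^2.$$
So $\|\hat x_n-z\|\le4\varrho^{3/4}$ and $f(\hat x_n)\le\varrho$. Optimality of $\hat x_n$ along its piece yields
$$\langle y_n-\hat x_n,\xi(\hat x_n)\rangle=\lambda\mu_n\,\xi(\hat x_n)f\ge\lambda\mu_nf(\hat x_n).$$
The strong convexity in (i) now proves (iii).

For (iv), let $x,x'\in\mathbb B(z,5\varrho^{3/4})$, let $s=\|x-x'\|$, and let $e$ be a unit vector. Convexity and (4.5) give
$$s\langle\xi(x'),e\rangle\le V(x'+se)-V(x')\le s\langle\xi(x),e\rangle+(2s)^{5/3}.$$
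Thus $\|\xi(x')-\xi(x)\|\le4s^{2/3}$.

Write $x_{n+1}=\tilde x_n-\alpha_nv_n$, where $\tilde x_n=\alpha_nx_n+(1-\alpha_n)\hat x_n$. These points lie in $\mathbb B(z,5\varrho^{3/4})$, and $\alpha_n\le1/2$. By convexity and (iii),
$$\begin{aligned}V(x_{n+1})&\le V(\tilde x_n)-\alpha_n\langle\xi(x_{n+1}),v_n\rangle\\&\le V(x_n)-\tfrac12\Delta_n-\alpha_n\langle\xi(x_n),v_n\rangle+4K\alpha_n\bigl(\sqrt{8\Delta_n}+K\alpha_n\bigr)^{2/3}.\end{aligned}$$
By Young's inequality, the last term is at most $\frac14\Delta_n+K_1\alpha_n^{3/2}$. Now apply (4.3). □

The radius $\varrho$ need not be locally bounded away from zero. The next lemma compensates for this.

**Lemma 4.2** *Let $D$ be a closed ball. Let $\Phi(x,\eta)\ge0$ be subanalytic and continuous in $x$, and suppose that $Z_\eta=\{x\in D:\Phi(x,\eta)=0\}\subset\Gamma$. There is $q\ge1$ such that, for all small $\eta>0$, every $x\in D$ with $\Phi(x,\eta)\le\eta^q$ admits $z\in Z_\eta$ with*
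$$\sigma:=\min\{\eta,\varrho(z)\}\ge\eta^q,\qquad\|x-z\|\le\sigma^2/2.$$

*Proof* Fix $\eta$. Finitely many of the open balls with centres $z\in Z_\eta$ and radii $\min\{\eta,\varrho(z)\}^2/2$ cover the compact, possibly empty set $Z_\eta$. On the rest of $D$, the function $\Phi(\cdot,\eta)$ has a positive lower bound. So the assertion holds with all sufficiently small $t\in(0,1]$ in place of $\eta^q$. The supremum of these $t$ is a positive subanalytic function of $\eta$, and hence exceeds a power of $\eta$. □

**Lemma 4.3** *Let $D$ be a closed ball containing either the run or all points within distance $1$ of $\Gamma$. Let $K\ge1$ bound $I-r$ on $D$, and let $q$ be given by Lemma 4.2 for $\Phi=R$. Let $\eta$ be small and $t=\eta^q$. Suppose that $x_k\in D$, $R(x_k)\le t$, and $K_2\alpha_n\le ct^2/2$ for $n\ge k$. Then*
$$d_\Gamma(x_n)\le\eta,\qquad\|x_{n+1}-x_n\|\le2\eta\qquad(n\ge k).$$
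*If also $\alpha_n\to0$, then $\liminf R(x_n)=0$.*

*Proof* Call $n$ *good* if $R(x_n)\le t$. Choose $z,\sigma$ for $x_k$ by Lemma 4.2, so that $V_z(x_k)\le\sigma^2/2$. By (4.7), the first step increases $V_z$ by at most $\sigma^2/2$. Each following step from an index that is not good decreases it by at least $ct/2$.

There is therefore a next good index. Up to and including that index, $V_z(x_n)\le\sigma^2$, so $\|x_n-z\|\le\sigma\le\eta$. This also justifies each use of (4.7). Repeating the argument proves both bounds.

Suppose $\alpha_n\to0$ and $\liminf R(x_n)>0$. From a sufficiently late good index, (4.7) would then decrease the corresponding $V_z$ by a fixed amount at every step. This is impossible. □

Call a run *attracted* if it is bounded and has a cluster point in $\Gamma$. Every run that converges to a solution is attracted.

**Lemma 4.4** *Let $\alpha_n\to0$.*

(i) *Let $z\in\Gamma$, $\kappa\in[0,1)$ and $\eta>0$. There is $\eta'>0$, depending only on $\kappa$, $\eta$ and an upper bound for $\Theta(z)$, with the following property. If $r$ is a $\kappa$-contraction and $\|x_1-z\|,\|r(z)-z\|\le\eta'$, then the run stays in $\mathbb B(z,\eta)$ and is attracted.*

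(ii) *If $\Gamma$ is bounded, then for any $r$ the run is attracted whenever $d_\Gamma(x_1)$ and $\sup\alpha_n$ are small enough.*

*Proof* For (i), choose $\theta>1$ with $\kappa\theta^2<1$. By (4.4), for small $t$ the convex set
$$S=\{x\in U_z:V_z(x)\le\tfrac12t^2\log(1/t)\}$$
lies between $\mathbb B(z,t/\theta)$ and $\mathbb B(z,\theta t)$. Take $\theta t\le\min\{\eta,\varrho(z)\}$ and $\eta'=(1/\theta-\kappa\theta)t$. Then $x_1\in S$ and $r(S)\subset S$. By Lemma 4.1(iii) and convexity, the run stays in $S$. Inequality (4.7) then forces $\liminf R(x_n)=0$.

Part (ii) is Lemma 4.3 with $k=1$. □

We can now prove the main convergence theorem.

**Theorem 4.5** *Let $f,g$ be proper, lower semicontinuous and subanalytic on Euclidean spaces, with $\Gamma\ne\emptyset$. Let $r=I-\partial\psi$, where $\psi$ is locally Lipschitz and subanalytic. Assume (4.2) and*

$$\alpha_n=O(n^{-\beta})\quad\text{for every }\beta<1.\tag{4.8}$$

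*Then every bounded run of (4.1) with a cluster point in $\Gamma$ converges to that point. Moreover, $d_\Gamma(x_n)=O(n^{-\gamma})$ for some $\gamma>0$.*

*Proof* Let $D$ be a closed ball containing the run. Let $K\ge1$ be a Lipschitz constant of $\psi$ on a neighbourhood of $D$. Then $v_n\in\partial\psi(x_n)$ and $\|v_n\|\le K$.

*Step 1: a rate of feasibility.* Since $\liminf R(x_n)=0$, Lemma 4.3 applies for every small $\eta$. Hence $R(x_n)\to0$.

Fix a small $\eta_0$. For large $n$, put $m=n-\lceil\sqrt n\rceil$. Lemma 4.2 with $\Phi=R$ and $\eta=\eta_0$ gives $z$ and $\sigma\ge\eta_0^q$ for the point $x_m$. By (4.8), $K_2\sum_{j=m}^n\alpha_j\le\sigma^2/2$ for large $n$. Induction in (4.7) gives $V_z(x_j)\le\sigma^2$ for $m\le j\le n+1$, and
$$c\sum_{j=m}^nR(x_j)\le\sigma^2\le1.$$
So some $k\in[m,n]$ satisfies $R(x_k)\le n^{-1/4}$. Apply Lemma 4.3 with $t=n^{-1/4}$ to obtain
$$d_\Gamma(x_n)\le n^{-1/(4q)},\qquad\|x_{n+1}-x_n\|\le2n^{-1/(4q)}.$$
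Thus, for some $\gamma>0$ and all large $n$,

$$R(x_n)+|\psi(x_{n+1})-\psi(x_n)|+\sum_{j\ge n}\alpha_j^{3/2}\le n^{-\gamma}.\tag{4.9}$$

*Step 2: a lower bound for $\psi(x_n)$.* Put $\psi^*=\limsup\psi(x_n)$. Apply Lemma 4.2 to
$$\Phi(x,\eta)=R(x)+|\psi(x)-\psi^*+2K\eta|,$$
and call the resulting exponent $q'$. We claim that, for large $n$,

$$\psi(x_n)\ge\psi^*-2K\eta,\qquad\text{where }\eta=n^{-\gamma/(3q')}.\tag{4.10}$$

Suppose this fails. Choose $m>n$ with $\psi(x_m)>\psi^*-K\eta$. Then choose $k\in(n,m]$ such that
$$\psi(x_{k-1})<\psi^*-2K\eta\le\psi(x_j)\qquad(k\le j\le m).$$
By (4.9), $\Phi(x_k,\eta)\le2n^{-\gamma}\le\eta^{q'}$. Lemma 4.2 gives $z\in\Gamma\cap D$ and $\sigma$ with
$$\psi(z)=\psi^*-2K\eta,\qquad n^{-\gamma/3}\le\sigma\le\min\{\eta,\varrho(z)\},\qquad V_z(x_k)\le\sigma^2/2.$$

For $k\le j\le m$ we have $\psi(x_j)\ge\psi(z)$ and $K\alpha_j\le Kn^{-2\gamma/3}\le\varrho(z)$. Lemma 4.1(ii) and (4.6) therefore give, inductively,
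$$\|x_j-z\|^2\le V_z(x_j)\le\sigma^2/2+K_1n^{-\gamma}\le\sigma^2\qquad(k\le j\le m).$$
Hence $\psi(x_m)\le\psi(z)+K\eta=\psi^*-K\eta$. This contradicts the choice of $m$ and proves (4.10). In particular, $\psi(x_n)\to\psi^*$.

*Step 3: convergence.* Let $z\in\Gamma$ be a cluster point, so that $\psi(z)=\psi^*$. For large $n$ with $\|x_n-z\|\le\varrho(z)$, Lemma 4.1(ii), (4.6) and (4.10) give
$$V_z(x_{n+1})\le V_z(x_n)+\varepsilon_n,\qquad\varepsilon_n=\sqrt{2K}\,\alpha_nn^{-\gamma/(6q')}+K_1\alpha_n^{3/2}.$$
By (4.8), $\sum\varepsilon_n<\infty$.

Given $0<\sigma\le\varrho(z)$, choose a large $k$ with $\|x_k-z\|\le\sigma^2/2$ and $\sum_{n\ge k}\varepsilon_n\le\sigma^2/2$. Induction gives $\|x_n-z\|\le\sigma$ for all $n\ge k$. Hence $x_n\to z$. □

The choice $\psi=\frac12\|\cdot-u\|^2$ gives $r\equiv u$. Combining Theorem 4.5 with Lemma 4.4, the latter applied with the functions $V_z$ built for $\psi=0$, we obtain the following.

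**Corollary 4.6** *Let $f,g$ be as in Theorem 4.5, let $r\equiv u$, and assume (4.2) and (4.8). Every $\bar x\in\Gamma$ has a neighbourhood such that the run converges to a solution whenever $u$ and $x_1$ lie in it. If $\Gamma$ is bounded, the same conclusion holds for an arbitrary anchor $u$, provided $d_\Gamma(x_1)$ and $\sup\alpha_n$ are small enough.*

We next identify the limit. From here on, $V_z$ and $\Theta$ are those built for $\psi=0$. Partition $\Gamma$ into finitely many analytic cells on which $\Theta$ is continuous. This partition does not depend on $r$ or $\{\alpha_n\}$.

Call $\bar x\in\Gamma$ *regular* if $\Gamma$ coincides near $\bar x$ with a single cell. Regular points form a relatively open dense subset of $\Gamma$. Indeed, in any open ball meeting $\Gamma$, a cell of maximal dimension is not covered by the frontiers of the other cells meeting that ball.

**Theorem 4.7** *Let $f,g$ be as in Theorem 4.5, and assume (4.2) and (1.4).*

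(i) *If $r$ is continuous and a run converges to a point $x^*$ of a cell $S\subset\Gamma$, then $r(x^*)-x^*\perp T_{x^*}S$.*

(ii) *Let $\bar x$ be regular and $\kappa\in[0,1)$. There are $\eta,\eta'>0$ with the following property. If $r$ is a $\kappa$-contraction and $\|x_1-\bar x\|,\|r(\bar x)-\bar x\|\le\eta'$, then the run converges to the unique fixed point of $P_\Gamma\circ r$ in $\mathbb B(\bar x,\eta)$. For $r\equiv u$, this is the solution nearest to $u$.*

*Proof* For (i), suppose a unit vector $e\in T_{x^*}S$ satisfies $\langle e,r(x^*)-x^*\rangle>0$. Let $z\in S$ tend to $x^*$, with $(z-x^*)/t\to e$, where $t=\|z-x^*\|$. Since $C_z$ stays bounded, Proposition 3.3(b) gives $\xi_z(x^*)/(t\log(1/t))\to-e$.

We may thus fix $z$ with $t<\varrho(z)$ and $\langle\xi_z(x^*),x^*-r(x^*)\rangle>0$. Then (4.6) and (1.4) force $V_z(x_n)\to-\infty$, which is impossible.

For (ii), near $\bar x$ the set $\Gamma$ is an analytic manifold on which $C_z\le C$. The projection $P_\Gamma$ is $C^1$ near $\bar x$, and $\|DP_\Gamma(\bar x)\|\le1$. Choose $\eta$ small, and then $\eta'$ much smaller. The map $P_\Gamma\circ r$ is a contraction of $\mathbb B(\bar x,\eta)$ into itself. Its fixed point $z$ satisfies
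$$\|z-\bar x\|+\|r(z)-z\|=O(\eta'),\qquad r(z)-z\perp T_z\Gamma.$$
By Lemma 4.4(i), the run stays in $\mathbb B(z,\eta)\subset\mathbb B(z,\varrho(z))$.

Put $\chi(x)=\langle\xi_z(x),x-r(x)\rangle$. Let $x\in\Gamma$ with $0<t=\|x-z\|\le\eta$, and let $\ell=\log(1/t)$. We have $\xi_z(x)\in T_x\Gamma$, and the tangent projections at $x$ and $z$ differ by at most $K't$. Proposition 3.3(b) therefore gives
$$\chi(x)\ge t^2\bigl[(1-\kappa)\ell-2C-K'(\ell+C)\|r(z)-z\|\bigr]>0,$$
provided $\eta$ and $\eta'$ are small enough.

Fix $b>0$. On the compact set $\{x\in\mathbb B(z,\eta):V_z(x)\ge b\}$, the continuous function $\chi$ is positive wherever $R$ vanishes. So there is $a>0$ such that $\chi\ge a$ or $R\ge a$ at every point of that set. For large $n$, (4.6) and (4.7) give
$$V_z(x_{n+1})\le V_z(x_n)-a\alpha_n/2\qquad\text{whenever }V_z(x_n)\ge b.$$
At the other large indices, $V_z$ increases by at most $K_2\alpha_n$. By (1.4), $\limsup V_z(x_n)\le b$. Since $b$ is arbitrary, $x_n\to z$. □

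## 5 Sharpness of the results

For convex problems, any sequence $\alpha_n=n^{-\beta}$ with $0<\beta\le1$ satisfies the classical conditions (1.4). In the subanalytic class, only $\beta=1$ works for all problems.

**Theorem 5.1** *Let $\{\alpha_n\}\subset[0,1]$ be nonincreasing with limit $0$. The following are equivalent.*

(i) *$\sum\alpha_n^p<\infty$ for every $p>1$.*

(ii) *For all $f,g,A,\psi$ as in Theorem 4.5 and all step sizes satisfying (4.2), every attracted run converges.*

(iii) *Every attracted run converges when $f,g$ are indicator functions of compact semialgebraic subsets of $\mathbb R^5$, $A=I$, $\mu_n=3/2$, and $r$ is constant.*

*Proof* By monotonicity, $n\alpha_n^p\le\sum_j\alpha_j^p$. So (i) implies (4.8), and Theorem 4.5 gives (ii). Clearly (ii) implies (iii).

Suppose (i) fails. Choose an integer $m\ge2$ with

$$\sum\alpha_n^{2m/(2m-1)}=\infty.\tag{5.1}$$

Identify $\mathbb R^5$ with $\mathbb C\times\mathbb C\times\mathbb R$. For $b\in\mathbb C$, put
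$$M_b=\{(e,\pm bs^me,s):|e|=1,\ 0\le s\le1\}.$$
Let $f$ and $g$ be the indicator functions of $M_1$ and $M_{b_0}$, where $b_0=\frac16+i$. Then $\Gamma=\{(e,0,0):|e|=1\}$. Take
$$r\equiv(0,0,\eta),\qquad x_1=(1,\eta^m,\eta),$$
with $\eta>0$ small. Constants below depend only on $m$.

*Step 1: the projections.* Let $b\in\{1,b_0\}$. Let $(e,b's^me,s)$, with $b'=\pm b$, be a nearest point of $M_b$ to $(w,\zeta,t)$, where $t>0$ is small and $\zeta=O(t^m)$. Comparison with $(e,b't^me,t)$ gives $s=t+O(t^m)$. Stationarity in $s$ then gives

$$s=t-ms^{m-1}\bigl(|b|^2s^m-\operatorname{Re}(\overline{b'e}\,\zeta)\bigr)=t+O(t^{2m-1}).\tag{5.2}$$

Moreover, $e$ and $b'$ maximize $\operatorname{Re}\bigl(\bar e\,(w+\overline{b'}s^m\zeta)\bigr)$.

Suppose in addition that $|w|=1+o(1)$ and $\zeta/w=(a+o(1))t^m$, where $\operatorname{Re}(\bar ba)\ne0$. Then the sign is determined by $\operatorname{Re}(\overline{b'}a)>0$, and

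$$\begin{aligned}\arg(e/w)&=\bigl(\operatorname{Im}(\overline{b'}a)+o(1)\bigr)t^{2m},\\ s-t&=-m\bigl(|b|^2-\operatorname{Re}(\overline{b'}a)+o(1)\bigr)t^{2m-1}.\end{aligned}\tag{5.3}$$

*Step 2: a lower bound for the last coordinate.* Write $\hat x_n=(e_n,\pm s_n^me_n,s_n)$. The last coordinate of $x_{n+1}$ is $t_n=s_n+\alpha_n(\eta-s_n)$. As long as $0<s_n\le2\eta$, we have $t_n\ge s_n/2$, and two applications of (5.2) give

$$|s_{n+1}-t_n|\le Kt_n^{2m-1}.\tag{5.4}$$

Similarly, $s_1=\eta+O(\eta^{2m-1})$.

Put $\tau_n=\frac\eta4\alpha_n^{1/(2m-1)}$. If $s_n\ge\tau_n$, then $t_n\ge t':=\tau_n+\frac34\eta\alpha_n$, and $t'\le4\tau_n$. The function $t-Kt^{2m-1}$ is increasing near $0$. For small $\eta$, it follows that
$$s_{n+1}\ge\tau_n+\tfrac34\eta\alpha_n-K\eta^{2m-1}\alpha_n\ge\tau_n\ge\tau_{n+1}.$$
Thus, as long as $s_n\le2\eta$, we have $s_n\ge\tau_n$ and $|t_n/s_n-1|\le4\alpha_n^{2/3}$.

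*Step 3: rotation.* Here $o(1)$ refers to $\eta+\alpha_n\to0$. By symmetry, assume that the sign in $\hat x_n$ is positive. For the projection of $x_{n+1}$ onto $M_{b_0}$, formula (5.3) applies with $a=1$ and $b'=b_0$. Its two coefficients are
$$\operatorname{Im}\bar b_0=-1,\qquad|b_0|^2-\operatorname{Re}b_0=\tfrac{31}{36}.$$

Passing to $y_{n+1}=\frac32p_{n+1}-\frac12x_{n+1}$ multiplies both displacements by $\frac32+o(1)$. This point has $a=\frac32b_0-\frac12=-\frac14+\frac32i$. Its projection onto $M_1$ therefore has $b'=-1$, with coefficients $-\frac32$ and $\frac34$. Adding the contributions gives

$$\arg(e_{n+1}/e_n)=-(3+o(1))s_n^{2m},\qquad s_{n+1}=t_n-m\bigl(\tfrac{49}{24}+o(1)\bigr)t_n^{2m-1}.\tag{5.5}$$

Choose $n_0$ large and then $\eta$ small, so that both $o(1)$ terms have modulus less than $1$ for $n\ge n_0$. By (5.4), we may also require $s_n\le2\eta$ for $n\le n_0$. Induction with (5.5) gives $\tau_n\le s_n\le2\eta$ for all $n$.

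For $n\ge n_0$, we also have $s_{n+1}\le s_n+\eta\alpha_n-(s_n/2)^{2m-1}$. Hence $s_n\to0$, and the run is attracted.

Finally, the angle increments in (5.5) are negative, tend to zero, and have modulus at least $2\tau_n^{2m}$. Their sum diverges by (5.1). Every point of the circle $\Gamma$ is therefore a cluster point, and (iii) fails. □

**Example 5.2** Theorem 4.5 does not extend to arbitrary contractions. In $\mathbb C$, let $f=0$, let $g$ be the indicator function of the unit circle, and take $A=I$ and $\mu_n=1$. Let $r(x)=i\kappa x$ with $0<\kappa<1$. From $x_1=1$,
$$x_{n+1}=\frac{x_n}{|x_n|}\bigl(1-\alpha_n+i\kappa\alpha_n|x_n|\bigr).$$
Under (1.4), $|x_n|\to1$, and the argument increases by $(\kappa+o(1))\alpha_n$ at each step. The run is attracted but does not converge, even for $\alpha_n=1/n$.

**Example 5.3** Regularity of $\bar x$ cannot be omitted from Theorem 4.7(ii), even when $\Gamma$ is a line. Let $\ell_\vartheta$ be the line through $0\in\mathbb R^2$ at angle $\vartheta$. Let $f,g$ be the indicator functions of $\ell_0\cup\ell_{\pi/4}$ and $\ell_0\cup\ell_{\pi/3}$, so that $\Gamma=\ell_0$.

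Take $A=I$, $\mu_n=1$ and $r\equiv u=x_1\in\ell_{\pi/4}\setminus\{0\}$. Then $x_n=t_nu$, where
$$t_{n+1}=\alpha_n+(1-\alpha_n)\cos^2(\pi/12)\,t_n.$$
If $\alpha_n\to0$, then $x_n\to0\ne P_\Gamma u$, however small $u$ is.
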